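# Exact Identification Capacity of Active Content Fingerprinting against Worst-Case Attacks at Small Distortion

Claude

*Autonomous unpublished manuscript*

## Abstract

Active content fingerprinting modifies contents slightly before their release, to make them easier to identify. Its capacity is known when the released content is disturbed by random noise. We ask what the capacity is when the disturbance is chosen by an attacker who knows the whole database. Most of the database must then form a packing, and the best rate of an unrestricted packing is a long-standing open problem.

We show that the distortion constraint makes the problem solvable. We give a single-letter capacity formula for every real memoryless source of variance $V_X$, whenever the squared-error distortion $\Delta$ and the attack power $V_A$ satisfy $\Delta+\sqrt{\Delta V_X}\le 2V_A$. In this range, symbol-by-symbol modification is optimal even among encoders that design all entries jointly, and scaling is optimal for Gaussian sources. For general sources the constant 2 cannot be increased. For uniform $q$-ary sources under Hamming distance, we show that in the limit $q\to\infty$ the gain from modification jumps from zero to its full value when the distortion reaches twice the attack radius.

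## 1 Introduction

An identification system stores a database of contents and has to recognize a degraded copy of any of them [2]. In passive content fingerprinting (PCFP) the contents are taken as they are, so the database is a random code. *Active content fingerprinting* (ACFP) [3] allows each content to be modified within a distortion budget.

Farhadzadeh, Willems and Voloshynovskiy [1] determined the ACFP capacity for a memoryless observation channel; see also [4]. For Gaussian contents and noise, they showed that it is optimal to scale each content. This is plausible, because random codes already achieve the capacity of a memoryless channel.

In content protection, however, the degradation is often chosen by someone who wants identification to fail. Minimum distance then decides the performance. A random database attains only the Gilbert–Varshamov (GV) rate [5], [6], which structured codes exceed over large alphabets [7]. Upper bounds for general codes, including their recent improvements (see [8], [9]), remain above the GV rate and do not settle the matter. This raises a question particular to ACFP: *against a worst-case attacker, should the distortion be spent on moving the database towards a structured code?*

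We answer it for all real memoryless sources in an explicit range of distortions. There the answer is no, and the capacity is the GV rate of the best symbol-by-symbol transform of the source. We know of no earlier determination of this capacity. For uniform sources over large alphabets, we also locate the distortion at which structure starts to pay.

Our converse combines several known ideas. It adapts the graph container algorithm of Kleitman and Winston [10], used to count codes in [11], to turn a joint encoder into an item-by-item encoder. It then bounds an average distance by positive semidefiniteness, as in the Plotkin and Elias bounds. The new point is that the pairs are drawn from a product coupling of the *unmodified* contents, chosen by a minimax argument. The distortion constraint makes the resulting bound tight.

Section 2 describes the model and states the main result. Section 3 proves it and treats Gaussian and uniform sources. Section 4 concludes.

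**Notations:** Capital letters denote random variables, and $X^N=(X_1,\dots,X_N)$. Logarithms are binary unless written $\ln$, and $h$ is the binary entropy function. We write $\|\cdot\|$ for the Euclidean norm of a vector and for the $L^2$ norm of a function, and $a_+=\max\{a,0\}$.

## 2 Model Description

There are $M$ items, with independent content-sequences $X^N(1),\dots,X^N(M)$. Their components are i.i.d. according to a distribution $Q_s$ on $\mathbb R$ with mean zero and variance $0<V_X<\infty$. Nothing else is assumed about $Q_s$.

An encoder maps the whole list of contents to a database $Y^N(1),\dots,Y^N(M)$ of real sequences. It may be randomized, and each entry may depend on all contents. This includes the item-by-item encoder of [1], as well as watermarking. An index $W$ is drawn uniformly and independently, and the modification distortion is
$$\overline{D_{xy}}=\frac1N E\|Y^N(W)-X^N(W)\|^2 .$$

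An attacker of power $V_A>0$ may present any $z^N$ with $\|z^N-Y^N(W)\|^2\le NV_A$. The decoder is a deterministic function of $z^N$ and the database. The error probability $P_{\mathcal E}$ is the probability that some admissible $z^N$ is not decoded to $W$.

Two sequences are *confusable* if their attack balls meet, that is, if their squared distance is at most $4NV_A$. Items that are identified under every attack have pairwise non-confusable entries. Conversely, a decoder can protect any family of pairwise non-confusable entries. For the best decoder, $M(1-P_{\mathcal E})$ is therefore the expected size of the largest such family.

### 2.1 Statement of Result

As in [1], a pair $(R,\Delta)$ is achievable if, for every $\epsilon>0$ and all large $N$, some encoder and decoder satisfy
$$\overline{D_{xy}}\le\Delta+\epsilon,\qquad \log M\ge N(R-\epsilon),\qquad P_{\mathcal E}\le\epsilon .$$
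The capacity $C(\Delta)$ is the supremum of the rates achievable at distortion $\Delta\ge0$.

A *coupling* is a law of $(X,X')$ with both marginals equal to $Q_s$. For a map $T\in L^2(Q_s)$, define
$$G(T)=\inf\left\{I(X;X'):\ E\big(T(X)-T(X')\big)^2\le 4V_A\right\},$$
where the infimum is over couplings. This is the GV rate of the source $T(X)$, in the form of [6]. The same self-coupling problem occurs in rate–distortion–perception theory [12].

**Theorem 1.** *If*
$$\Delta+\sqrt{\Delta V_X}\le 2V_A,\tag{1}$$
*then*
$$C(\Delta)=\sup_{T:\ E(T(X)-X)^2\le\Delta}G(T).\tag{2}$$
*The rate $G(T)$ is achieved by the symbol-by-symbol encoder $Y_n(w)=T(X_n(w))$.*

## 3 Proof

We first record the structure of the couplings that attain $G$. The converse and the achievability part follow.

Let $\iota(x)=x$, $\mathcal B=\{T:\|T-\iota\|^2\le\Delta\}$ and $\mu=Q_s^N$. For a coupling $\pi$, let $I(\pi)$ be its mutual information, which is convex in $\pi$. Put
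$$c_T(x,x')=\tfrac12\big(T(x)-T(x')\big)^2,\qquad S_\pi(T)=E_\pi[c_T].$$
Call $\pi$ *positive* if it is symmetric and $E_\pi[g(X)g(X')]\ge0$ for all $g\in L^2(Q_s)$. In that case $(Kg)(x)=E_\pi[g(X')\mid X=x]$ defines a positive semidefinite contraction, and $S_\pi(T)=\|T\|^2-\langle T,KT\rangle$.

We use the basic theorem of entropic optimal transport [13, Section 4]. If $c\ge0$ is integrable under $Q_s\otimes Q_s$, then $I(\pi)+E_\pi[c]$ has a unique minimizer among couplings. Its density with respect to $Q_s\otimes Q_s$ is $2^{\varphi(x)+\psi(x')-c(x,x')}$, with $\varphi,\psi\in L^1(Q_s)$.

**Lemma 1.** *Let $T\in L^2(Q_s)$.*

*(a) If $R_0>G(T)$, some positive coupling has $I(\pi)\le R_0$ and $S_\pi(T)<2V_A$.*

*(b) There are $\tau\ge0$ and $\varphi\in L^1(Q_s)$ such that, for independent $X,X'\sim Q_s$,*
$$E\,2^{\varphi(X)+\varphi(X')-\tau c_T(X,X')}=1,\qquad 2E\varphi(X)-2\tau V_A=G(T).$$

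*Proof.* For $v>0$, let $\Gamma(v)=\inf\{I(\pi):S_\pi(T)\le v\}$. This is finite: choose a finite-valued $g$ with $\|T-g\|^2\le v$, and take $X,X'$ conditionally i.i.d. given $g(X)$. The function $\Gamma$ is convex and nonincreasing, hence continuous.

The couplings form a weakly compact set on which $I$ is lower semicontinuous. Also $S_\pi(T)$ is continuous in $\pi$, as one sees by approximating $T$ in $L^2$ by bounded continuous maps. So $\Gamma(v)$ is attained by some $\pi_v$.

Let $-\tau$ be the slope of a supporting line of $\Gamma$ at $v$. Then $\pi_v$ minimizes $I(\pi)+\tau S_\pi(T)$, with value $\Gamma(v)+\tau v$. By uniqueness it is symmetric, so its density can be written as $2^{\varphi(x)+\varphi(x')-\tau c_T(x,x')}$. Integrating the logarithm of this density gives $\Gamma(v)+\tau v=2E\varphi$. Taking $v=2V_A$ proves (b).

The density has the form $a(x)a(x')2^{\tau T(x)T(x')}$. Suppose that $g$ is bounded and supported where $\varphi$ and $T$ are bounded. Expanding the exponential writes $E_{\pi_v}[g(X)g(X')]$ as a sum of squares. Such $g$ are dense in $L^2$, so $\pi_v$ is positive. Taking $v$ slightly below $2V_A$ proves (a). ∎

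### 3.1 Converse Part

The first step extracts a single distribution with few collisions from a joint encoder.

Let $\mathcal V$ be a set of at most $2^{N^2}$ sequences. For $y\in\mathcal V$, let $\mathcal N(y)$ consist of the members of $\mathcal V$ confusable with $y$, including $y$ itself. Give each content $x$ a measurable list $\Lambda(x)\subseteq\mathcal V$ of allowed modifications. For $\mathcal A\subseteq\mathcal V$, define
$$\Omega_{\mathcal A}=\{x:\Lambda(x)\cap\mathcal A\neq\emptyset\},\qquad
\nu_{\mathcal A}(y)=\int_{\Omega_{\mathcal A}}\frac{1\{y\in\Lambda(x)\cap\mathcal A\}}{|\Lambda(x)\cap\mathcal A|}\,d\mu(x).$$

**Lemma 2.** *Fix $\theta\in(0,1)$, let $N$ be large in terms of $\theta$, and let $M\ge N$. Suppose that, with probability at least $\theta$, at least $\theta M$ items can be given pairwise non-confusable entries from their lists. Then some $\mathcal A\subseteq\mathcal V$ satisfies*
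$$\mu(\Omega_{\mathcal A})\ge\theta/4,\qquad \nu_{\mathcal A}(\mathcal N(y))\le N^5/M\quad\text{for all }y\in\mathcal A .$$

*Proof.* Order $\mathcal V$. Given a pairwise non-confusable set $\mathcal I\subseteq\mathcal V$, start with $\mathcal A=\mathcal V$ and an empty record. While some $y\in\mathcal A$ has $\nu_{\mathcal A}(\mathcal N(y))>N^5/M$, take the first such $y$ and proceed as follows.

- If $y\notin\mathcal I$, delete $y$ from $\mathcal A$.
- If $y\in\mathcal I$, record $y$ and delete $\mathcal N(y)$ from $\mathcal A$.

The final $\mathcal A$ satisfies the second inequality of the lemma and contains every unrecorded member of $\mathcal I$. It is determined by the record, which answers every membership question asked.

Consider the potential $\int\ln(1+|\Lambda(x)\cap\mathcal A|)\,d\mu(x)$, which lies in $[0,N^2]$. Deleting $j$ of $k\ge1$ list elements lowers $\ln(1+k)$ by at least $j/(2k)$. Each recording step therefore lowers the potential by at least $\frac12\nu_{\mathcal A}(\mathcal N(y))>N^5/(2M)$. So a record has at most $2M/N^3$ elements, and the number of possible final sets is at most
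$$(1+|\mathcal V|)^{2M/N^3}\le e^{2M/N}.$$

This family of final sets does not depend on the sampled contents. If $\mu(\Omega_{\mathcal A})<\theta/4$, Hoeffding's inequality shows that $\Omega_{\mathcal A}$ contains $\theta M/2$ or more contents with probability at most $e^{-\theta^2M/8}$. For large $N$, the union of these events over the family has probability below $\theta$.

Choose an outcome outside this union for which the assumed entries exist, and run the procedure on those entries. At least $\theta M-2M/N^3\ge\theta M/2$ contents lie in the resulting $\Omega_{\mathcal A}$. Hence $\mu(\Omega_{\mathcal A})\ge\theta/4$. ∎

The second step finds one coupling that works against all maps. For a positive coupling $\pi$, put
$$J_\pi(T)=S_\pi(T)+\Delta-\|T-\iota\|^2=-\langle T,KT\rangle+2\langle T,\iota\rangle+\Delta-V_X.\tag{3}$$
This credits the encoder with all the distortion that $T$ leaves unused. It is concave in $T$ and affine in $\pi$.

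**Lemma 3.** *Assume (1), and let $R_0>\sup_{T\in\mathcal B}G(T)$. There are a positive coupling $\pi$ with $I(\pi)\le R_0$ and a number $\sigma>0$ such that*
$$J_\pi(T)\le 2V_A-2\sigma\qquad\text{whenever }\|T-\iota\|^2\le\Delta+\sigma .$$

*Proof.* Let $\Pi$ be the convex set of positive couplings with $I(\pi)\le R_0$. We first show that $\inf_{\pi\in\Pi}J_\pi(T)<2V_A$ for each $T\in\mathcal B$. If $T=0$, then $J_\pi(T)=\Delta-V_X<2V_A$.

Otherwise, write $T=b\tilde T$ with $0<b\le1$ and $\|\tilde T-\iota\|^2=\Delta$. Since $T-\iota=b(\tilde T-\iota)-(1-b)\iota$, the Cauchy–Schwarz inequality gives
$$\Delta-\|T-\iota\|^2\le(1-b^2)\Delta+2b(1-b)\sqrt{\Delta V_X}\le(1-b^2)\,2V_A .$$
The last step uses $2b\le1+b$ and (1). By Lemma 1(a), some $\pi\in\Pi$ has $S_\pi(\tilde T)<2V_A$. For this coupling,
$$J_\pi(T)\le b^2S_\pi(\tilde T)+(1-b^2)\,2V_A<2V_A .$$

The ball $\mathcal B$ is convex and weakly compact. Each $J_\pi$ is concave and continuous, hence weakly upper semicontinuous, and $J$ is affine on the convex set $\Pi$. Under these hypotheses, Fan's minimax theorem [14] gives
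$$\inf_{\pi\in\Pi}\max_{T\in\mathcal B}J_\pi(T)=\max_{T\in\mathcal B}\inf_{\pi\in\Pi}J_\pi(T)<2V_A .$$
Choose $\pi$ with $\max_{\mathcal B}J_\pi<2V_A$. Since $J_\pi$ is Lipschitz on bounded sets, the claim holds for small $\sigma$. ∎

Now let $(R,\Delta)$ be achievable, with $R>0$. Fix $R_0$, $\pi$ and $\sigma$ as in Lemma 3. Put $\eta=\sigma/3$ and $\theta=\eta/(4(\Delta+\eta))$.

*Reduction to one item.* Call an item good if it is identified under every attack, its distortion is at most $\Delta+\eta$, and its content has squared norm at most $2NV_X$. Take $\epsilon$ small and then $N$ large. By Markov's inequality and the law of large numbers, item $W$ is good with probability at least $2\theta$. Thus, with probability at least $\theta$, at least $\theta M$ items are good.

Let $\mathcal V$ consist of the points of $(\sqrt{V_A}/N)\mathbb Z^N$ with norm at most $N$, so that $|\mathcal V|\le2^{N^2}$. Multiply each good entry by $1+1/N$ and round it to this grid. This moves it by $O(N^{-1/2})$. Scaling adds at least $2\sqrt{V_A/N}$ to each pairwise distance, and rounding removes at most $\sqrt{V_A/N}$. The good entries therefore stay non-confusable, and Lemma 2 applies with
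$$\Lambda(x)=\{y\in\mathcal V:\|y-x\|^2\le N(\Delta+2\eta)\}.$$
Let $\mathcal A$ be the resulting set, and write $\Omega=\Omega_{\mathcal A}$.

By Marton's inequality [15], $X^N\sim\mu$ can be coupled with $\tilde X^N\sim\mu(\cdot\mid\Omega)$ so that the expected number of differing coordinates is at most $\sqrt{(N/2)\ln(1/\mu(\Omega))}$. Truncating at $u=N^{1/8}$ gives
$$E\|X^N-\tilde X^N\|^2\le 4u^2\,O(\sqrt N)+2N(1+4/\theta)\,E\big[X^21\{|X|>u\}\big]=o(N).$$
Draw $Y^N$ uniformly from $\Lambda(\tilde X^N)\cap\mathcal A$. This defines a channel from $X^N$ to $Y^N$ with
$$\tfrac1NE\|Y^N-X^N\|^2\le\Delta+\sigma.\tag{4}$$
Its output law is $\nu_{\mathcal A}/\mu(\Omega)$. For two independent inputs, Lemma 2 therefore gives
$$\Pr\{Y^N,Y'^N\text{ are confusable}\}\le\frac{4N^5}{\theta M}.\tag{5}$$

*Correlated inputs.* Now draw $(X^N,X'^N)$ from $\pi^N$, and pass the two sequences independently through this channel. Put
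$$m_n(x^N)=E[Y_n\mid X^N=x^N],\quad T_n(x)=E[Y_n\mid X_n=x],\quad \Delta_n=E(Y_n-X_n)^2 .$$
The difference $m_n-T_n(x_n)$ is orthogonal to all functions of $x_n$. The operator $K^{\otimes N}$ is positive semidefinite and maps $T_n(x_n)$ to $(KT_n)(x_n)$. Consequently
$$E[Y_nY_n']=\langle m_n,K^{\otimes N}m_n\rangle\ge\langle T_n,KT_n\rangle .$$
Since $EY_n^2=\Delta_n+2\langle T_n,\iota\rangle-V_X$, equation (3) yields
$$\tfrac12E(Y_n-Y_n')^2\le J_\pi(T_n)+\Delta_n-\Delta .$$

Let $\bar T=\frac1N\sum_nT_n$. By Jensen's inequality and (4), $\|\bar T-\iota\|^2\le\Delta+\sigma$. Concavity of $J_\pi$ and Lemma 3 give
$$\frac1{2N}E\|Y^N-Y'^N\|^2\le J_\pi(\bar T)+\sigma\le 2V_A-\sigma .$$
By Markov's inequality, the two outputs are confusable with probability at least $\sigma/(2V_A)$.

*Change of measure.* The likelihood ratio between the correlated and the independent experiments is $\prod_n\frac{d\pi}{d(Q_s\otimes Q_s)}(X_n,X_n')$. In the correlated experiment, it is at most $2^{N(R_0+\epsilon)}$ with probability tending to one. The left side of (5) is therefore at least
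$$\frac{\sigma}{4V_A}\,2^{-N(R_0+\epsilon)}$$
for large $N$. Thus $\log M\le N(R_0+\epsilon)+O(\log N)$, and $R\le R_0+2\epsilon$. Letting $\epsilon\downarrow0$ and then $R_0\downarrow\sup_{\mathcal B}G$ proves the converse.

### 3.2 Achievability

Fix $T\in\mathcal B$ and apply it to every symbol. The distortion is at most $\Delta$.

Take $\tau$ and $\varphi$ from Lemma 1(b), and call a content typical if $\sum_n\varphi(x_n)\ge N(E\varphi-\epsilon/4)$. If two typical contents have confusable entries, then
$$\sum_n\big(\varphi(x_n)+\varphi(x_n')-\tau c_T(x_n,x_n')\big)\ge N\big(G(T)-\epsilon/2\big).$$
By Lemma 1(b) and Markov's inequality, this has probability at most $2^{-N(G(T)-\epsilon/2)}$.

Take $M=\lceil2^{N(G(T)-\epsilon)}\rceil$. With probability tending to one, item $W$ is typical and is confusable with no other typical item. All such items can be protected simultaneously, so $P_{\mathcal E}\to0$. This completes the proof of Theorem 1. ∎

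### 3.3 Gaussian Source

**Theorem 2.** *Let $Q_s$ be Gaussian, assume (1), and put $V_Y=(\sqrt{V_X}+\sqrt\Delta)^2$. Then*
$$C(\Delta)=\begin{cases}\dfrac12\log\dfrac{V_Y^2}{4V_A(V_Y-V_A)},&V_Y>2V_A,\\[2mm]0,&V_Y\le2V_A.\end{cases}$$
*The capacity is achieved by scaling every content by $\sqrt{V_Y/V_X}$.*

*Proof.* Let $\rho=(1-2V_A/V_Y)_+$. The stated value is $-\frac12\log(1-\rho^2)$, the mutual information of the Gaussian coupling $\pi$ with correlation $\rho$. This coupling is positive and satisfies $K\iota=\rho\iota$.

Write $T\in\mathcal B$ as $f\iota+r$ with $r\perp\iota$, and put $s=|f-1|\sqrt{V_X}$. Then $\|r\|^2\le\Delta-s^2$, so
$$S_\pi(T)\le(1-\rho)(\sqrt{V_X}+s)^2+\Delta-s^2 .$$
The right side is concave in $s$. Its derivative at $s=\sqrt\Delta$ is $2\big((1-\rho)\sqrt{V_Y}-\sqrt\Delta\big)$. This is nonnegative, because (1) says that $\sqrt{\Delta V_Y}\le2V_A$. Hence $S_\pi(T)\le(1-\rho)V_Y\le2V_A$, and $G(T)\le I(\pi)$.

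For the stated scaling, every coupling admissible in $G$ has correlation at least $1-2V_A/V_Y$. By the maximum-entropy bound, its mutual information is at least $-\frac12\log(1-\rho^2)$. ∎

At $V_X/V_A=10$, the theorem covers $\Delta\le0.29V_A$, over which the capacity rises from $0.74$ to $0.94$ bit. At $V_X=2V_A$, PCFP has capacity zero, while $\Delta=0.76V_A$ gives about $0.35$ bit.

**Remark.** The constant 2 in (1) cannot be increased in Theorem 1. Fix any $\Delta>2V_A$, and take two-valued sources whose variance and entropy tend to zero. The left side of (1) tends to $\Delta$. The right side of (2) is at most $H(X)$, by the coupling $X'=X$, so it tends to zero.

The encoder may instead replace each content by an independent Gaussian sequence of variance $\Delta-V_X$. This has distortion $\Delta$. By Theorem 2 at zero distortion, it achieves a rate bounded away from zero.

### 3.4 Uniform Source

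We now turn to a setting in which structured modification does help. Let the contents be uniform on $\mathbb Z_q^N$, with entries and observations in the same space. Distortion is the fraction of changed symbols.

Fix $0<\delta<1$, and let the attacker change at most $\delta N/2$ symbols. Two words are then confusable when their Hamming distance is at most $t=2\lfloor\delta N/2\rfloor$. Let $C_q(\Delta)$ be the capacity, and let $M_q(N)$ be the largest size of a code with minimum distance greater than $t$.

**Theorem 3.** *(a) For every $q\ge2$ and $\Delta\ge\delta$,*
$$C_q(\Delta)=\liminf_{N\to\infty}\frac1N\log M_q(N).$$

*(b) For fixed $\delta$ and $\Delta\ge0$,*
$$\lim_{q\to\infty}\big(C_q(\Delta)-(1-\delta)\log q\big)=\begin{cases}-h(\delta),&\Delta<\delta,\\0,&\Delta\ge\delta.\end{cases}$$

*Proof of (a).* The upper bound follows from $M(1-P_{\mathcal E})\le M_q(N)$. For the lower bound we use a replacement argument of the kind familiar from saturated packings [16].

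Let $\mathcal C$ be a largest code. Let $\mathcal D\subseteq\mathbb Z_q^N$, and let $\mathcal D^+$ be its $t$-neighbourhood. By averaging, some translate of $\mathcal C$ has at least $|\mathcal C||\mathcal D|/q^N$ words in $\mathcal D$. These words together with $\mathcal C\setminus\mathcal D^+$ still have minimum distance greater than $t$. Since $\mathcal C$ is largest,
$$|\mathcal C\cap\mathcal D^+|\ge|\mathcal C||\mathcal D|/q^N .$$
Hall's theorem now assigns every word to a codeword within distance $t$, using each codeword at most $\lceil q^N/|\mathcal C|\rceil$ times. Under this encoder, two independent entries are confusable with probability at most $2/|\mathcal C|$. A union bound proves (a).

*Proof of (b).* For a prime $p$, the codes of [7] over an alphabet of size $p^2$ attain the rate $(1-\delta-\frac1{p-1})\log p^2$. They cover all large lengths, since the modular curves $X_0(r)$ may be used for every large prime $r$. Choose $p^2\le q$ with $p^2/q\to1$. Together with (a) and the Singleton bound, this settles the case $\Delta\ge\delta$.

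Now let $\Delta<\Delta'<\delta$ and $m=N-t$. Unmodified contents are confusable with probability at most $\binom Nm q^{-m}$, so the rate $(1-\delta)\log q-h(\delta)$ is achievable. Fix $\gamma>0$, and suppose that a rate larger by $2\gamma$ is achievable. We derive a contradiction for large $q$. All limits below are in $N$, with $q$ fixed.

The proof of Lemma 2 applies unchanged to this alphabet. Take as lists the Hamming balls of radius $\Delta'N$, and use Markov's inequality as in Section 3.1. For a constant $\theta>0$, we obtain a distribution $P=\nu_{\mathcal A}/\mu(\Omega_{\mathcal A})$ with
$$\max_yP(y)\le(4/\theta)\,2^Nq^{-(1-\Delta')N}.\tag{6}$$
Moreover, every ball of radius $t$ centred in its support has mass at most $\beta=2^{-\gamma N}\binom Nm q^{-m}$.

For a set $U$ of positions, let $P_U(y)$ be the mass of the words that agree with $y$ on $U$. Words that agree in $m$ positions are confusable, so
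$$P_U(y)\le\beta\,q^{(m-|U|)_+}\qquad\text{for all }U,y.\tag{7}$$

*Heavy sets.* Choose $0<\kappa<\delta$ with $h(\kappa)<\gamma$, and put $\ell=\lceil\kappa N\rceil$. Call a set $F$ of positions *heavy for $y$* if $|F|\ge m+\ell$ and $P_F(y)\ge4^{-N}q^{-m}$.

Let $Y\sim P$, and let $U$ be an independent uniform $m$-set. With probability at least $1-1/N$, we have $P_U(Y)\ge q^{-m}/N$. The expected contribution to $P_U(Y)$ from words that agree with $Y$ in fewer than $m+\ell$ positions is at most
$$\beta\binom{m+\ell}{m}\Big/\binom Nm\le2^{-\gamma N}\binom N\ell q^{-m}=o(q^{-m}/N).$$
So, with probability $1-o(1)$, the other words contribute at least $q^{-m}/(2N)$. Sort them into at most $2^N$ classes by their set of agreements with $Y$. One of these sets is heavy for $Y$ and contains $U$.

*Counting.* Put $L=\lceil\sqrt{\log q}\,\rceil$ and $j=\lceil t/L\rceil$, so that $j\le m$ for large $q$. Take the $L+1$ intervals of length $m$ that start at positions $1+\min\{ij,t\}$, for $0\le i\le L$. They cover all positions, and consecutive intervals share at least $m-j$ positions.

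Apply a common random permutation to them. With probability at least $1/2$, each image has a superset that is heavy for $Y$. By averaging and the pigeonhole principle, we can fix the permutation and supersets $F_0,\dots,F_L$ such that the set $\mathcal H$ of words for which all $F_i$ are heavy satisfies
$$P(\mathcal H)\ge2^{-(L+1)N-1}.\tag{8}$$

Reveal a word of $\mathcal H$ successively on $F_0,\dots,F_L$, and let $O_i=F_i\cap\bigcup_{k<i}F_k$. By (7) and heaviness, the number of possibilities at step $i$ is at most
$$\frac{\beta\,q^{(m-|O_i|)_+}}{4^{-N}q^{-m}}\le8^Nq^{(m-|O_i|)_+}.$$
For $i\ge1$ we have $|O_i|\ge m-j$. Whenever $|O_i|<m$, the step reveals more than $\ell$ new positions, and this can happen at most $1/\kappa$ times. Hence
$$|\mathcal H|\le8^{(L+1)N}q^{m+j/\kappa}.$$
Combining this with (6) and (8), and letting $N\to\infty$, gives
$$(\delta-\Delta')\log q\le4L+5+\frac{\log q}{\kappa L}.$$
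The right side is $O(\sqrt{\log q})$, a contradiction for large $q$. ∎

## 4 Conclusions

We determined the ACFP capacity against worst-case attacks for every real memoryless source under the condition $\Delta+\sqrt{\Delta V_X}\le2V_A$. In this range, neither block coding nor joint design of the database improves on symbol-by-symbol modification. For uniform sources in the large-alphabet limit, modification gains nothing below distortion $\delta$ and gains $h(\delta)$ bits per symbol from $\delta$ on.

We have not determined the capacity of real sources outside (1). In the degenerate case $V_X=0$, that question is the open problem of packing equal balls in a larger ball.
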